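# A Short Proof of the Equivalence Between $\{0,\frac12\}$-Cut Separation and Binary Clutter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an integer system $Ax\le b$ and a rational point satisfying it, $\{0,\frac12\}$-SEP asks for a violated Chvátal-Gomory cut with multipliers in $\{0,\frac12\}$. Caprara and Fischetti proved that this problem is equivalent to finding a minimum-weight member of a binary clutter, and that its recognition version is NP-complete. We give simpler proofs of both facts. For rational nonnegative weights, one pivot and one even column turn a clutter instance into a separation instance with the same feasible set and the same objective function. NP-completeness follows separately, by adding a single inequality to the incidence system of an exact cover instance. A substitution of variables then recovers the known strong NP-completeness for systems that contain the bounds $0\le x\le1$.

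## 1 Introduction

Let $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, let $P:=\{x\in\mathbb R^n:Ax\le b\}$, and let $P_I$ be the convex hull of the integer points of $P$. Each $\lambda\in\{0,\frac12\}^m$ with $\lambda^TA$ integer yields an inequality $\lambda^TAx\le\lfloor\lambda^Tb\rfloor$, valid for $P_I$, which is called a *$\{0,\frac12\}$-cut*. The *recognition version* of $\{0,\frac12\}$-SEP reads: *given $A$, $b$ and $x^*\in P$, decide whether $x^*$ violates some $\{0,\frac12\}$-cut.*

The main result of Caprara and Fischetti (1996) is that the optimization version of $\{0,\frac12\}$-SEP is equivalent to the minimum-weight binary clutter problem, and hence that the recognition version is NP-complete (Theorem 3 and Corollary 1 of their 1995 manuscript). To encode a clutter given by $r$ congruences in $t$ unknowns, they use $t+1$ inequalities in $r+t+1$ variables. The extra inequality carries the right-hand side of the congruences, and its multiplier is forced to be nonzero. A block $2I$ gives each inequality a private variable that sets its slack. Hardness is then imported from MAX-CUT, by describing the complements of the cuts of a graph through the fundamental cycles of a spanning forest.

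Later work has extended the hardness result. Eisenbrand (1999) used the same construction to treat general Chvátal-Gomory cuts. Letchford, Pokutta and Schulz (2011) gave two reductions that produce polytopes in the unit cube. Brugger and Schulz (2022) allowed the bounds $0\le x\le1$ to be part of the system, as a byproduct of a reduction from the stable set problem. Brandl and Schulz (2023, Section 4) point out that a construction like that of Caprara and Fischetti gives a reduction from Exact 3-Cover.

In this note we remove the extra inequality and the block $2I$ from the equivalence proof. The immediate transformation from separation to clutters can be reversed directly, so no correspondence between solutions remains to be checked. For NP-completeness we need no clutters, weights or auxiliary variables: all the relevant cuts are displayed in one line.

Several ingredients are borrowed. The description of cuts by parities and slacks, and the use of even coefficients to control slacks, are due to Caprara and Fischetti. Recognizing exact covers as the smallest odd covers goes back to Berlekamp, McEliece and van Tilborg (1978). As we recall, exact covers also underlie one of the reductions of Letchford, Pokutta and Schulz. A point with equal coordinates is used by Brugger and Schulz. We are not aware of an earlier appearance of the two constructions of Section 3.

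Section 2 fixes the notation. Section 3 proves the equivalence and NP-completeness, and shows that the number of variables used in the equivalence is best possible in general. Section 4 applies the same device to 0-1 problems, and Section 5 concludes.

## 2 Notation and basic definitions

All input data are rational, and all congruences are modulo 2. A vector is *even* if its entries are even integers. We write $e_1$ for the first unit vector and $x(S)$ for $\sum_{j\in S}x_j$.

For $Q\in\{0,1\}^{r\times t}$ and $0\ne d\in\{0,1\}^r$, the associated *binary clutter* is
$$\mathcal C(Q,d):=\{z\in\{0,1\}^t:Qz\equiv d\}.$$

**MW-BCP:** Given $Q$, $d$ and $w\ge0$, solve $\min\{w^Tz:z\in\mathcal C(Q,d)\}$.

For $x^*\in P$, let $s^*:=b-Ax^*\ge0$ be the *slack vector*, and put
$$\mathcal F(A,b):=\{\mu\in\{0,1\}^m:b^T\mu\equiv1,\ A^T\mu\equiv0\}.$$
The $\{0,\frac12\}$-cuts arise from $\lambda=\mu/2$, where $\mu\in\{0,1\}^m$ and $A^T\mu\equiv0$. Such a cut *uses* the inequalities $i$ with $\mu_i=1$. Its violation at $x^*$ is
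$$\lambda^TAx^*-\lfloor\lambda^Tb\rfloor=\tfrac12\big((b^T\mu\bmod2)-s^{*T}\mu\big).$$
Hence the cut is violated if and only if $\mu\in\mathcal F(A,b)$ and $s^{*T}\mu<1$. The optimization version of the separation problem is therefore the following.

**$\{0,\frac12\}$-SEP:** Given $A$, $b$ and $x^*\in P$, solve $\min\{s^{*T}\mu:\mu\in\mathcal F(A,b)\}$.

The only outside result we use is the NP-completeness of the next problem (Karp, 1972).

**EXACT COVER:** Given a family $\mathcal S$ of nonempty subsets of $V:=\{1,\dots,n\}$, decide whether some subfamily partitions $V$.

## 3 Equivalence and NP-completeness

**Theorem 1** *Problems $\{0,\frac12\}$-SEP and MW-BCP are equivalent. Every instance of either can be transformed, in polynomial time, into an instance of the other with the same feasible set and the same objective function. An $r\times t$ matrix $Q$ gives $t$ inequalities in $r$ variables.*

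**Proof.** An instance of $\{0,\frac12\}$-SEP is the instance of MW-BCP with $Q^T:=[\,b\mid A\,]\bmod2$, $d:=e_1$ and $w:=s^*$.

Conversely, let $(Q,d,w)$ be given. Put a congruence with right-hand side 1 first, and add it to the others with right-hand side 1. This leaves the clutter unchanged and makes $d=e_1$. Writing $Q^T=[\,b\mid B\,]$, we now have $\mathcal C(Q,d)=\mathcal F(B,b)$. Let $N$ be twice a positive common denominator of the entries of $w$, and set
$$A:=[\,N(b-w)\mid B\,],\qquad x^*:=e_1/N .$$
The first column of $A$ is even, so $\mathcal F(A,b)=\mathcal F(B,b)$. Moreover $b-Ax^*=w\ge0$. $\square$

The recognition versions correspond as well. For $K>0$, a member of weight less than $K$ exists if and only if the point constructed from the weights $w/K$ violates a cut.

The next proof does not depend on Theorem 1.

**Theorem 2** *The recognition version of $\{0,\frac12\}$-SEP is NP-complete, even if the entries of $(A,b)$ lie in $\{-1,0,1,3\}$ and all coordinates of $x^*$ equal $1/(n+2)$.*

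**Proof.** The multiplier vector of a violated cut certifies membership in NP. Given an instance of EXACT COVER, consider the system
$$-x(S)\le0\quad(S\in\mathcal S),\qquad\qquad x(V)+2x_1\le1 .$$
It is satisfied by $x^*_j:=1/(n+2)$, $j\in V$. Only the last inequality has an odd right-hand side, so a violated cut must use it. A subfamily of $\mathcal S$ yields a cut together with this inequality exactly when it covers each $j\in V$ an odd number of times, say $2k_j+1$. That cut is
$$x_1\le\sum_{j\in V}k_jx_j .$$
The $k_j$ are nonnegative integers, and the coordinates of $x^*$ are equal and positive. So $x^*$ violates the cut if and only if every $k_j$ is 0, that is, if and only if the subfamily partitions $V$. $\square$

### 3.1 Remarks on the constructions

(a) Caprara and Fischetti adopt two standing conventions, and both can be met in Theorems 1 and 2. The first is that each row of $(A,b)$ has an odd entry. This can fail only for a row that comes from a zero column of $Q$, and such columns may be deleted because $w\ge0$. The second is that $P\ne P_I$. To enforce it, append a new variable $u$ and the inequality $3u\le1$, with any $u^*\le1/3$. No cut can use this inequality, since it holds the only odd coefficient of $u$.

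(b) The column $N(b-w)$ and the coordinate $1/N$ may be replaced by any matrix $E$ with even columns and any vector $y$ such that $Ey=b-w$. The choice $E=2I$, which is the device of Caprara and Fischetti, keeps $A$ independent of $w$ and makes sense even for irrational weights. For rational input, one column is enough.

(c) Eisenbrand's extension to general Chvátal-Gomory cuts uses the block $2I$ to force half-integer multipliers. Our constructions make no claim about those cuts.

### 3.2 The number of variables

The even column in Theorem 1 cannot, in general, be dropped.

**Proposition 1** *Let $Q$ have rank $r$ over $GF(2)$. Let $w$ be a positive multiple of an integer vector $v$ such that $v\bmod2$ is not in the row space of $Q$ over $GF(2)$. Then every instance of $\{0,\frac12\}$-SEP with $\mathcal F(A,b)=\mathcal C(Q,d)$ and $s^*=w$ has at least $r$ variables.*

**Proof.** Since $Q$ has full row rank, $\mathcal C(Q,d)$ is nonempty. It is a coset of the kernel of $Q$ over $GF(2)$, and also of the kernel of $[\,b\mid A\,]^T$. These two matrices thus have the same kernel, and hence the same row space, over $GF(2)$. It follows that $[\,b\mid A\mid v\,]$ has an odd minor of order $r+1$, so its real rank is at least $r+1$. But $v$ is a multiple of $b-Ax^*$, so this rank is at most $n+1$. Hence $n\ge r$. $\square$

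Such weights exist whenever $Q$ has rank $r<t$, since some unit vector then lies outside its row space.

## 4 An application to 0-1 problems

A single even column also gives a short proof of the strengthening due to Brugger and Schulz (2022, Corollary 4).

**Corollary 1** *The recognition version of $\{0,\frac12\}$-SEP is strongly NP-complete even if the system contains the lower bound 0 and the upper bound 1 on every variable.*

**Proof.** Take $(A,b,x^*)$ as in the proof of Theorem 2. Put $N:=2(n+2)$ and $a:=NAx^*$, which is even because every entry of $Nx^*$ is 2. Consider the system
$$A(u-v)+ay\le b,\qquad 0\le u_j\le1,\quad 0\le v_j\le1\quad(j\in V),\qquad 0\le y\le1,$$
and the point with all $u_j=v_j=\frac12$ and $y=1/N$. The first $m$ inequalities have slack vector $s^*$, and the integers that appear are $O(n)$ in absolute value.

The slacks of the inequalities used by a violated cut sum to less than 1. We show that no bound is among them.

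- The column $a$ is even, so the cut uses both bounds on $y$ or neither. These two slacks sum to 1, so it uses neither.
- In the first $m$ inequalities, $u_j$ and $v_j$ have opposite coefficients. So the cut uses an even number of the four bounds on $u_j$ and $v_j$. Each has slack $\frac12$, so it uses none.

A vector $\mu$ supported on the first $m$ inequalities gives a violated cut if and only if $\mu\in\mathcal F(A,b)$ and $s^{*T}\mu<1$. The new instance therefore has the same answer as the old one. $\square$

## 5 Conclusions

We have shown that $\{0,\frac12\}$-SEP and MW-BCP, with rational data, present exactly the same feasible sets and objective functions. The reason is that one even column can set all the slacks at once without affecting any parity. We have also obtained NP-completeness from the incidence system of a set family and one further inequality. The polynomial-time algorithms of Caprara and Fischetti use only the transformation from separation to clutters, and we have not revisited them.
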